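# A Lower Bound for Match-and-Update Estimators of Wasserstein-Robust Counterfactuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gu and Russell (2023) compute Wasserstein-robust counterfactual bounds by alternating between observation-level problems and an optimal matching of simulated shocks. We show that this estimator can be inconsistent in the entry games for which it was proposed. We take the 1-Wasserstein constraint, a baseline with independent full-support shocks, and starting matchings chosen independently of the data. We prove a lower bound on the smallest radius at which the procedure accepts a parameter value. The bound holds for every tie-breaking rule and for exponentially many restarts. With bounded, discrete, exogenous covariates, it is strictly positive at the true parameter of every correctly specified game in this class that has an interaction effect or a nonconstant index. With competing firms, no covariates and a compact parameter space, the estimated bounds are asymptotically empty at all small radii. For a scalar shock and a Lipschitz counterfactual we find the terminal cost at large multipliers in closed form. In a probit fitted to pure noise, this formula attains the lower bound and has a sharp threshold at slope 1/4.

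*Keywords:* Counterfactuals, Entry Games, Optimal Transport, Partial Identification

## 1 Introduction

A sensitivity analysis for a structural model replaces a parametric distribution for the unobservables by a neighborhood of it. Two outputs receive most attention: the smallest radius at which the model fits the data, and the counterfactual bounds just above that radius. Both depend on correctly deciding whether a parameter value is compatible with a given radius. If the algorithm overstates the radius needed, it removes valid parameter values, and the bounds can be too narrow.

This paper studies that decision for the method of Gu and Russell (2023), henceforth GR. Their dual bounds involve a coupling between the data and the baseline shocks. To construct it, they give each observation a simulated shock, solve one small problem per observation, rematch the simulated shocks to the solutions, and repeat. The objective falls at every round, and GR report convergence within about ten rounds. We ask how close to the correct value the procedure can come with unlimited data, an arbitrarily small tolerance, and many restarts.

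Our starting point is a finite-sample inequality. In an entry game, the shocks consistent with an observation form an orthant. For orthants and the $\ell_1$ norm, every matching produced at a large multiplier is a nearly optimal solution of the *first* transport problem. Later rounds can do little more than choose among its ties. This gives a lower bound $R(\theta)$ on the radius at which $\theta$ is accepted.

Our main result is that $R(\theta_0)>0$ at the true parameter, although the correct radius is zero. The result holds for any number of players, any baseline with independent coordinates and positive densities, and any equilibrium selection rule. It requires bounded, countably supported, exogenous covariates, and excludes only the model with neither interaction nor covariate effects. In a Gaussian duopoly the gap stays above $0.07$ as the competitive effect tends to zero.

We then solve the procedure exactly for a scalar shock, which also covers continuous covariates. In a probit whose outcome is a fair coin, and at small radii, the procedure discards slopes below $1/4$. With the slope restricted to be positive, it reports a welfare gain bounded away from zero when the sharp lower bound is zero.

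These results concern the estimator in the July 2023 version of GR. They do not contradict the population duality. Nor do they contradict GR's Theorem 4.1, which treats sample averages without a matching step.

### 1.1 Relevant Literature

The procedure adapts an algorithm of Arellano and Bonhomme (2023), which builds on Mallows (2007). Arellano and Bonhomme prove consistency of the global minimizer in linear factor models. They note that their algorithm may miss it, and use several random starts. GR establish monotone descent for their version. We know of no earlier result on its limit.

Transport formulations of incomplete models go back to Ekeland et al. (2010) and Galichon and Henry (2011). Christensen and Connault (2023) use divergence neighborhoods, and Costa and Gunsilius (2026) use entropic transport. Our lower bound does not apply to those methods. The smallest compatible radius is a falsification point in the sense of Masten and Poirier (2021).

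Other transport algorithms are known to stall (Bonafini et al., 2021; Tanguy et al., 2023), and Jin et al. (2016) construct Gaussian mixtures on which randomly started EM fails. These papers treat different algorithms. Here failure holds throughout a standard model, and in the scalar case we identify the limit.

We borrow three ideas. Boxes are gated sets for the $\ell_1$ metric (Dress and Scharlau, 1987). A Kantorovich potential grows at unit rate along transport rays (Evans and Gangbo, 1999). The recursion behind Section 4 has the form of Granovetter's (1978) threshold model.

## 2 Methodology

### 2.1 Main Assumptions and Examples

There are $K\ge1$ players, with actions $Y\in\{0,1\}^K$ and covariates $Z=(Z_1,\dots,Z_K)$. As in GR's version of the model of Ciliberto and Tamer (2009), player $k$ enters when its shock is below

$$T_k(y,z,\theta)=\alpha_k+z_k^\top\beta+\delta\sum_{j\ne k}y_j,\qquad \theta=(\alpha,\beta,\delta)\in\Theta .$$

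Thus $y$ is a pure strategy equilibrium exactly when the shock vector lies in the *cell*

$$C(y,z,\theta)=\{u\in\mathbb R^K:\ u_k\le T_k \text{ if } y_k=1,\ \ u_k\ge T_k\text{ if } y_k=0\}.$$

Throughout, $\|\cdot\|$ is the $\ell_1$ norm and $W_1$ is the associated Wasserstein distance, as in GR's application. We write $\Pi_C$ for coordinatewise projection on $C$. No other moment conditions are imposed.

**Assumption 2.1.** *(i) The pairs $(Y_i,Z_i)$ are i.i.d. with law $P$, and $\mathbb E e^{c_0\|Z\|}<\infty$ for some $c_0>0$. (ii) The baseline $Q$ is a product of $K$ distributions, each with a positive density on $\mathbb R$ and a finite mean. (iii) The draws $v_1,\dots,v_n$ are distinct and nonrandom, and their empirical law $Q_n$ satisfies $W_1(Q_n,Q)\to0$.*

Independent random draws from $Q$ are covered by conditioning on them. A value $\theta$ is compatible with radius $\rho$ if some $U\in C(Y,Z,\theta)$ has $W_1(P_U,Q)\le\rho$. The smallest such radius is

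$$\rho^*(\theta)=\min\big\{\mathbb E\operatorname{dist}(V,C(Y,Z,\theta)):\ (Y,Z)\sim P,\ V\sim Q\big\}. \tag{2.1}$$

Two examples run through the paper. In both, $\Phi$ and $\phi$ are the standard normal distribution function and density.

**Example 1** (Symmetric Duopoly). Let $K=2$ with no covariates, $\alpha_1=\alpha_2=h>0$ and $\delta=-2h$. The shocks have law $Q=N(0,I)$. A fair coin selects the entrant when there are two equilibria. Then $\rho^*(\theta_0)=0$.

**Example 2** (Probit on Noise). Let $K=1$ and $Q=N(0,1)$. Let $Z\sim N(0,1)$, and let $Y$ be an independent fair coin. The variable $U=\Phi^{-1}((1-Y+\Phi(Z))/2)$ is standard normal. It is below $\min(Z,0)$ when $Y=1$ and above $\max(Z,0)$ when $Y=0$. Hence $\rho^*(\theta)=0$ for $\alpha=0$ and every $\beta\in(0,1]$.

### 2.2 The Match-and-Update Estimator

Fix $\theta$ and write $C_i=C(Y_i,Z_i,\theta)$. Let $\psi_i(u)$ be the smallest value of the counterfactual function $\varphi$ over the counterfactual equilibria at $(Z_i,u,\theta)$. We discuss the lower bound. The upper bound follows on replacing $\varphi$ by $1-\varphi$.

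A *start* is a permutation $v^0=(v_i^0)$ of the draws. Given a multiplier $\mu\ge0$, Section 3.3 of GR repeats the following steps for $s=0,1,\dots$

1. *Update.* Choose $u_i^s$ to minimize $\psi_i(u)+\mu\|u-v_i^s\|$ over $C_i$.
2. *Match.* Choose a permutation $v^{s+1}$ of the draws to minimize $n^{-1}\sum_i\|u_i^s-v_i^{s+1}\|$.

Ties may be broken in any way, even using the data. The run stops at a round $S\ge1$, once the matching cost changes by less than a tolerance $\tau>0$. The tolerance may depend on $n$. The run returns

$$\hat L(\theta,\mu)=\frac1n\sum_i\Big\{\psi_i(u_i^S)+\mu\big(\|u_i^S-v_i^S\|-\rho\big)\Big\}.$$

With several starts, the smallest value is kept. The estimator is $\hat\varphi_{\ell b}=\inf_{\theta\in\Theta}\sup_{\mu\ge0}\hat L(\theta,\mu)$. We say $\theta$ is *discarded* if the supremum is $+\infty$. The estimated bounds are empty if every $\theta$ is discarded.

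**Assumption 2.2.** *The update problems have solutions. Either (a) every $\psi_i$ takes values in $[0,1]$, or (b) every $\psi_i$ is $L$-Lipschitz.*

Case (a) includes entry probabilities, and case (b) includes changes in surplus in binary choice. Define

$$\bar u_i^s=\Pi_{C_i}v_i^s,\qquad d_s=\frac1n\sum_i\|\bar u_i^s-v_i^s\|,\qquad e_s=\frac1n\sum_i\|u_i^s-\bar u_i^s\| .$$

Here $d_s$ is the radius needed by the current matching, and $e_s$ measures how far the update is from a projection.

**Lemma 2.1.** *In case (b), $e_s=0$ whenever $\mu>L$. In case (a), $e_s\le1/\mu$, and for a fixed sample and tolerance $S$ stays bounded as $\mu\to\infty$.*

## 3 Inconsistency

### Step 1: Confining the Iterates

Let $\bar P_n$ be the empirical law of the first projections $\bar u_i^0$.

**Proposition 3.1.** *For every run and every $S\ge1$,*

$$\frac1n\sum_i\|\bar u_i^0-v_i^S\|\ \le\ W_1(\bar P_n,Q_n)+2\sum_{s<S}e_s .$$

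The left side is always at least $W_1(\bar P_n,Q_n)$. So when the updates are projections, every later matching is optimal for the first transport problem.

### Step 2: Passing to the Population

Let $(Y,Z,V^0)\sim P\otimes Q$ and $\bar U=\Pi_{C(Y,Z,\theta)}V^0$. Proposition 3.1 suggests adding one constraint to (2.1).

**Definition 3.1.** *Minimizing over all couplings of $V$ with $(Y,Z,V^0)$, let*

$$R(\theta)=\min\big\{\mathbb E\operatorname{dist}(V,C(Y,Z,\theta)):\ V\sim Q,\ \ \mathbb E\|V-\bar U\|=W_1(P_{\bar U},Q)\big\}.$$

By Lemma S.2.1, the minimum is attained and $R$ is lower semicontinuous.

**Theorem 3.1.** *Suppose Assumptions 2.1 and 2.2 hold. Let $\Theta_0\subset\Theta$ be compact and let $r<\min_{\Theta_0}R$. There are $\kappa,c>0$ with the following property. For all large $n$, and any collection of at most $e^{cn}$ starts chosen independently of the data, with probability at least $1-e^{-cn}$:*

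*(i) every run from these starts, at every $\theta\in\Theta_0$, has $d_S>r$ for each $S\ge1$ with $\sum_{s<S}e_s\le\kappa$;*

*(ii) if $\rho<r$, every $\theta\in\Theta_0$ is discarded.*

Part (i) allows any number of rounds in case (b) with $\mu>L$. In case (a) it allows $\kappa\mu$ rounds.

### Step 3: Showing the Bound Is Positive

**Theorem 3.2.** *Under Assumption 2.1, $R(\theta)>0$ in each of the following cases.*

*(i) The covariates are bounded and take countably many values. There is $U\sim Q$, independent of $Z$, with $U\in C(Y,Z,\theta)$ almost surely. Either $K\ge2$ and $\delta\neq0$, or some index $Z_k^\top\beta$ is not almost surely constant.*

*(ii) $K\ge2$, $\delta\ne0$ and $\beta=0$. No further condition on $P$ is needed.*

In case (i) the baseline model is exactly right, so $\rho^*(\theta)=0$. Nevertheless, at all small radii a whole neighborhood of $\theta$ is discarded with probability tending to one.

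The reason is geometric. The first update deposits mass on every face of every cell. To reach radius zero, that mass must move into its own cell. An optimal transport cannot cross a face in both directions at the same place, so no mass can then leave any cell. But the region where a suitably chosen outcome is always the unique equilibrium starts with too little mass, and the shortfall could only come from other cells.

Optimizing over $\theta$ need not repair the error.

**Corollary 3.1.** *Suppose Assumptions 2.1 and 2.2 hold, $K\ge2$, there are no covariates, and $\Theta$ is compact. Let the data be generated by $\theta_0\in\Theta$ with $\delta_0<0$, shocks $U\sim Q$, and any equilibrium selection rule. Then $\rho_0=\min_\Theta R>0$. For each $\rho<\rho_0$ the identified set is nonempty, but the estimated bounds are empty with probability tending to one exponentially fast. This holds for any collection of starts as in Theorem 3.1.*

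**Example 1** (Symmetric Duopoly, Cont'd). Here the first transport problem can be solved explicitly, which gives a numerical bound.

**Proposition 3.2.** *In Example 1, with $\ell=\Phi(-h)$,*

$$R(\theta_0)\ \ge\ \frac{2\,\ell^3(1-2\ell^2)^{3/2}}{3\,\phi(h)} .$$

The right side exceeds $0.040$ at $\delta=-1$ and $0.062$ at $\delta=-1/2$. It tends to $0.0738\ldots$ as $\delta\uparrow0$. Thus an arbitrarily small region of multiple equilibria produces an error of fixed size.

## 4 The Exact Limit with a Scalar Shock

Let $K=1$ and write $C_i=[a_i,b_i]$, where one endpoint is infinite. As in GR, matching is done by sorting. Let $G$ be the distribution function of $Q$, and let $b$ be the upper endpoint of $C(Y,Z,\theta)$. Define

$$H(w,t)=\Pr(\bar U\le w\ \text{ or }\ b\le t),$$

$$\Delta^+(x)=\sup\big\{H(w,x)-G(x):\ -\infty\le w\le t\le x,\ \ H(w,t)\le G(t)\big\}.$$

Let $\Delta^-$ be the same function for the problem reflected by $u\mapsto-u$, and put

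$$J(\theta)=\int(\Delta^+)_+\,dx+\int(\Delta^-)_+\,dx .$$

Define $H_n$, $G_n$, $\Delta_n^\pm$ and $J_n(\theta)$ in the same way from the pairs $(\bar u_i^0,b_i)$ and the draws.

**Theorem 4.1.** *Let $K=1$, let matching be done by sorting distinct draws, and suppose $e_s=0$ for all $s$.*

*(i) For every start, $d_s\ge J_n(\theta)$ for all $s$. If the draws and finite endpoints are all distinct, then $d_s=J_n(\theta)$ for all sufficiently large $s$.*

*(ii) If Assumption 2.1 holds, the start is independent of the data, and $Z^\top\beta$ has no atoms, then $J_n(\theta)\to J(\theta)$ in probability.*

To read the formula, follow the observations whose first projection is at most $w$. As this group moves right, it absorbs each observation whose upper endpoint it passes. It halts at the first $t$ with $H(w,t)\le G(t)$. If $H(w,x)>G(x)$ at some later $x$, there are too few draws below $x$, and sorting never removes the shortage.

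**Remark 4.1.** The proof of (i) applies to arbitrary intervals, and hence to ordered choice and interval data. It also applies to each coordinate when only the marginals of $U$ are constrained, as in GR's Remark 2.7.

**Example 2** (Probit on Noise, Cont'd). In this example the lower bound of Theorem 3.1 is attained.

**Proposition 4.1.** *In Example 2, for $\alpha=0$ and $\beta\in(0,1]$,*

$$R(\theta)=J(\theta)=2\int_0^\infty\Big(\tfrac14\Phi(x/\beta)+\tfrac38-\Phi(x)\Big)_+dx .$$

*This is positive if and only if $\beta<1/4$. For $K$ independent copies of the example matched jointly, with $\delta=0$, $R$ is $K$ times as large.*

The integral expression tends to $2\{\phi(0)-\phi(\Phi^{-1}(5/8))\}\approx0.039$ as $\beta\downarrow0$. Since small slopes are discarded, the estimator can also report an effect that is absent. Consider the gain in surplus from raising $Z$ by one unit,

$$\varphi=(\alpha+\beta Z+\beta-U)_+-(\alpha+\beta Z-U)_+ .$$

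**Corollary 4.1.** *In Example 2, take $\Theta=[-1,1]\times(0,1]$, this $\varphi$, draws as in Assumption 2.1, sorting, and a start independent of the data. The sharp lower bound is zero at every radius. For each $\bar\beta\in(0,1/4)$ there is $\bar\rho>0$ such that, for every $\rho<\bar\rho$,*

$$\hat\varphi_{\ell b}\ge\bar\beta/2-o_P(1).$$

## 5 Application: The Airline Specification

With an independent normal baseline, GR first obtain nonempty bounds at $\rho=0.26$ for two interacting players and at $\rho=0.84$ for six. Their informative bounds occur at or just above these radii. Their implementation screens each $\theta$ by running the procedure from the initial draws at $\mu=10^3$, which is the type of run studied here.

We have not reanalyzed their data and do not claim that these numbers are artifacts. The constant $\kappa$ is not explicit, and the gap in Theorem 3.2 may be small when the covariates are strong and finely spread. Our results show that a positive threshold found in this way is not, by itself, evidence against the baseline.

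The error is computational and can be removed. Solve one assignment problem with costs

$$M_{ij}=\min_{u\in C_i}\{\psi_i(u)+\mu\|u-v_j\|\},$$

and subtract $\mu\rho$. At $\theta_0$, the result is at most $n^{-1}\sum_i\psi_i(U_i)+\mu(\omega_n-\rho)$. Here $\omega_n$ is the $W_1$ distance between $Q_n$ and the empirical law of the true shocks. Under correct specification $\omega_n\to0$, so $\theta_0$ is eventually retained at each $\rho>0$. The price is $n^2$ local problems. For screening alone, the costs $\operatorname{dist}(v_j,C_i)$ suffice, and these have a closed form.

## 6 Conclusion

Under the 1-Wasserstein constraint, the first matching limits what match-and-update can achieve at large multipliers. In the entry games considered here, more data, a smaller tolerance, better tie-breaking and random restarts do not remove the resulting error. Our results do not cover starts that depend on the data, including warm starts across multipliers, or Wasserstein constraints of order greater than one.

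## References

Arellano, M. and Bonhomme, S. (2023). Recovering latent variables by matching. *Journal of the American Statistical Association*, 118(541):693–706.

Bonafini, M., Medina, I., and Schmitzer, B. (2021). Asymptotic analysis of domain decomposition for optimal transport. arXiv:2106.08084.

Christensen, T. and Connault, B. (2023). Counterfactual sensitivity and robustness. *Econometrica*, 91(1):263–298.

Ciliberto, F. and Tamer, E. (2009). Market structure and multiple equilibria in airline markets. *Econometrica*, 77(6):1791–1828.

Costa, B. N. and Gunsilius, F. F. (2026). Partial identification with entropy regularized optimal transport. arXiv:2609.40156.

Dress, A. and Scharlau, R. (1987). Gated sets in metric spaces. *Aequationes Mathematicae*, 34:112–120.

Ekeland, I., Galichon, A., and Henry, M. (2010). Optimal transportation and the falsifiability of incompletely specified economic models. *Economic Theory*, 42(2):355–374.

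Evans, L. C. and Gangbo, W. (1999). Differential equations methods for the Monge–Kantorovich mass transfer problem. *Memoirs of the American Mathematical Society*, 137(653).

Galichon, A. and Henry, M. (2011). Set identification in models with multiple equilibria. *Review of Economic Studies*, 78(4):1264–1298.

Granovetter, M. (1978). Threshold models of collective behavior. *American Journal of Sociology*, 83(6):1420–1443.

Gu, J. and Russell, T. M. (2023). A dual approach to Wasserstein-robust counterfactuals. Working paper, July 21.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J., and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. *Advances in Neural Information Processing Systems*, 29.

Mallows, C. (2007). Deconvolution by simulation. *IMS Lecture Notes–Monograph Series*, 54:1–11.

Masten, M. A. and Poirier, A. (2021). Salvaging falsified instrumental variable models. *Econometrica*, 89(3):1449–1469.

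Monderer, D. and Shapley, L. S. (1996). Potential games. *Games and Economic Behavior*, 14(1):124–143.

Tanguy, E., Flamary, R., and Delon, J. (2023). Properties of discrete sliced Wasserstein losses. arXiv:2307.10352.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

---

# Supplementary Material

## S.1 Background Material

We use four standard facts. For (F2) and (F3), see Villani (2009, Chapters 5 and 6).

**(F1)** If $C$ is a product of closed intervals and $u\in C$, then $\|u-v\|=\|u-\Pi_Cv\|+\|\Pi_Cv-v\|$ for all $v$. This holds in each coordinate separately.

**(F2)** If $A,B$ are integrable and $\mathbb E\|B-A\|=W_1(P_A,P_B)$, there is a 1-Lipschitz $f$ with $f(B)-f(A)=\|B-A\|$ almost surely. It follows that $f(u)=f(A)+\|u-A\|$ on the rectangle $[A,B]$ with opposite corners $A$ and $B$.

**(F3)** Convergence in $W_1$ is equivalent to weak convergence together with uniform integrability of the norm. On $\mathbb R$, $W_1$ is the $L^1$ distance between distribution functions.

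**(F4)** The game has a pure equilibrium at every $u$, including when some players are held at zero. Any maximizer of $\sum_ky_k(\alpha_k+z_k^\top\beta-u_k)+\delta\sum_{j<k}y_jy_k$ is one (Monderer and Shapley, 1996).

## S.2 Proofs

### S.2.1 Proofs of the Main Results

**Proof of Lemma 2.1.** Optimality and (F1) give $\mu\|u_i^s-\bar u_i^s\|\le\psi_i(\bar u_i^s)-\psi_i(u_i^s)$. This proves both claims about $e_s$.

In case (a), set $\Gamma_s=n^{-1}\sum_i\{\psi_i(u_i^s)/\mu+\|u_i^s-v_i^{s+1}\|\}$. This sequence is nonnegative and nonincreasing, and $\Gamma_0\le d_0+1/\mu$. If $\mu\ge2/\tau$, a change of at least $\tau$ in the matching cost lowers $\Gamma_s$ by at least $\tau/2$. Hence $S\le2+2(d_0+1/\mu)/\tau$. ∎

**Proof of Proposition 3.1.** Let $c_s=n^{-1}\sum_i\|\bar u_i^s-v_i^{s+1}\|$. The matching $v^{s+1}$ is optimal for $u^s$, so it is within $2e_s$ of optimal for $\bar u^s$. Therefore

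$$c_0\le W_1(\bar P_n,Q_n)+2e_0,\qquad c_s\le d_s+2e_s .$$

By (F1), $c_s=n^{-1}\sum_i\|\bar u_i^s-\bar u_i^{s+1}\|+d_{s+1}$. The triangle inequality now gives

$$\frac1n\sum_i\|\bar u_i^0-v_i^S\|\le\sum_{s=0}^{S-1}(c_s-d_{s+1})+d_S=c_0+\sum_{s=1}^{S-1}(c_s-d_s).$$

The result follows. ∎

**Proof of Theorem 3.1.** Fix one start. Let $g_1,g_2,\dots$ be bounded continuous functions that determine weak convergence of laws of $(Y,Z,V^0)$. Let $\mathcal A_m$ be the event that

- the sample mean of $\|Z_i\|$ is within $1/m$ of $\mathbb E\|Z\|$, and
- for each $j\le m$, the sample mean of $g_j(Y_i,Z_i,v_i^0)$ is within $1/m$ of $\int g_j\,d(P\otimes Q)$.

We claim that for some $m$, not depending on the start, conclusion (i) holds on $\mathcal A_m$ for all $n\ge m$ with $\kappa=1/m$. Otherwise there is a counterexample for each $m$, with parameter $\theta_m$ and $d_S\le r$. Along a subsequence, $\theta_m\to\theta\in\Theta_0$. By Proposition 3.1, the empirical laws of $(Y_i,Z_i,v_i^0,v_i^S)$ satisfy the hypotheses of Lemma S.2.1. Hence $R(\theta)\le r$, a contradiction.

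Fix this $m$. The sample mean of $g_j$ has expectation $\int g_j\,d(P\otimes Q_n)$, which does not depend on the start and converges to its target. The Hoeffding and Chernoff inequalities give $\Pr(\mathcal A_m^c)\le e^{-2cn}$ for some $c>0$ and all large $n$. A union bound over the starts proves (i).

For (ii), fix $\theta\in\Theta_0$. By Lemma 2.1, $\sum_{s<S}e_s\le\kappa$ for all of the starts once $\mu$ is large. Also $\|u_i^S-v_i^S\|\ge\|\bar u_i^S-v_i^S\|$, so the penalty term in $\hat L$ is at least $\mu(r-\rho)$. The other term is bounded in $\mu$. This is immediate in case (a), and in case (b) the $u_i^S$ range over the finitely many projections of the draws. Thus $\hat L(\theta,\mu)\to\infty$. ∎

**Proof of Theorem 3.2.** We suppress $\theta$. Suppose $R=0$, and let $V$ attain the minimum. Then $V\in C(Y,Z)$ almost surely. In case (ii) the covariates play no role, and we treat $Z$ as constant. Below, $z$ ranges over the values of positive probability. In both cases,

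$$0<p(y\mid z):=\Pr(Y=y\mid Z=z)\le Q(C(y,z))\qquad\text{for all }y,z. \tag{S.1}$$

Use $U$ to see this in case (i), and $V$ in case (ii). Positivity holds because points far enough into $C(y,z)$ in every coordinate belong to no cell with another outcome.

There are countably many cells and $V$ has a density, so $V\in\operatorname{int}C(Y,Z)$ almost surely. Let $f$ be the potential from (F2) for $(\bar U,V)$.

*Step 1: $f$ increases inward across every face.* Fix a cell $C=C(y,z)$ and its face $F=\{u\in C:u_k=T_k\}$, with inward unit normal $\nu$. Consider the event that $(Y,Z)=(y,z)$ and $V^0$ violates only the $k$th constraint of $C$. It has positive probability by (S.1). On this event, the law of $\bar U$ is equivalent to Lebesgue measure on $F$, and $V$ lies strictly inside $C$. By (F2), the one-sided derivative satisfies

$$\partial_\nu f(w)=1\quad\text{for almost every }w\in F. \tag{S.2}$$

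When $K=1$, $F$ is a point and (S.2) holds there.

*Step 2: no mass leaves a cell.* Since $\bar U$ has a singular part, we first perturb it. Let $I=\{j:\bar U_j\ne V_j^0\}$, and let $\xi_1,\dots,\xi_K$ be uniform on $(0,1)$, independent of each other and of everything else. For $m\ge1$, set

$$\bar U_j^m=\bar U_j+1\{j\in I\}\,\xi_j(V_j-\bar U_j)/m .$$

Then $\bar U^m\in[\bar U,V]$ and $\bar U^m\to\bar U$. Outside $I$, the coordinates of $\bar U^m$ are those of $V^0$. For $j\in I$ we have $V_j\neq\bar U_j$, so given $(Y,Z,V^0,V)$ the coordinates in $I$ are uniform on a nondegenerate box. Applying Fubini's theorem for each value of $I$ shows that $\bar U^m$ has a density.

We claim that almost surely, for all cells $C$ and all $m$,

$$\bar U^m\in C\ \Longrightarrow\ V\in C. \tag{S.3}$$

Suppose $\bar U^m\in\operatorname{int}C$ and $V$ violates the $k$th constraint of $C$. Let $w$ be $\bar U^m$ with its $k$th coordinate replaced by $T_k$. Then $w\in F$, and the segment from $w$ to $\bar U^m$ lies in $[\bar U,V]$. Moving along it from $w$ leads away from $V$, so (F2) gives $\partial_\nu f(w)=-1$. Since $\bar U^m$ has a density, (S.2) shows that this event is null. This proves (S.3).

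*Step 3: a region that cannot be filled.* Fix an outcome $y$. Write $u'\succeq u$ if $u'_k\le u_k$ whenever $y_k=1$ and $u'_k\ge u_k$ whenever $y_k=0$. Put

$$E_z=\mathbb R^K\setminus\bigcup_{y'\ne y}C(y',z),\qquad E=\bigcap_zE_z .$$

The thresholds are bounded, so $E$ contains an orthant that lies in every $C(y,z)$. In Step 4 we choose $y$ so that:

- (A) $E$ is an upper set for $\succeq$;
- (B) for some $z_0$, the interior of $C(y,z_0)$ is not contained in $E$.

By (A), the closure $\bar E$ is an upper set. Also $Q(\bar E)=Q(E)$, because each line in a strictly increasing direction meets the boundary of $E$ at most once. By (A) and (B), the vertex of $C(y,z_0)$ is not in $\bar E$.

Fix $z$. Form $\tilde V$ from $V^0$ by redrawing each coordinate that violates its constraint in $C(y,z)$, using its baseline law conditioned on that constraint. Because $Q$ is a product, $\tilde V\sim Q(\cdot\mid C(y,z))$. Moreover $\tilde V\succeq\Pi_{C(y,z)}V^0$. Hence

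$$\Pr(\Pi_{C(y,z)}V^0\in\bar E)\le Q(\bar E\mid C(y,z)). \tag{S.4}$$

The inequality is strict at $z_0$. Indeed, with positive probability all coordinates are redrawn, so that the projection is the vertex, and $\tilde V\in E$.

If $V\in E$, then $Y=y$. By (S.3), also $\bar U^m\in E$ for all $m$, so $\bar U\in\bar E$. Using (S.1) and (S.4),

$$Q(E)\le\sum_z\Pr(Z=z)\,p(y\mid z)\Pr(\Pi_{C(y,z)}V^0\in\bar E)<\sum_z\Pr(Z=z)\,Q(\bar E\cap C(y,z))\le Q(E).$$

This is a contradiction.

*Step 4: the choice of $y$.* Each $E_z$ is open, so (F4) gives $E_z\subset\operatorname{int}C(y,z)$. For (A) it is enough that each $E_z$ be an upper set. Write $T_k(j)$ for the threshold at $z$ when $j$ rivals enter, and $|y|=\sum_ky_k$.

Suppose $K\ge2$ and $\delta<0$. Take $y=(1,0,\dots,0)$. Let $u\in E_z$ and $u'\succeq u$, so that $u'\in\operatorname{int}C(y,z)$. Suppose $u'\in C(y',z)$ with $y'\ne y$.

- If $|y'|=0$, then $T_1(0)\le u'_1<T_1(0)$, which is impossible.
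- If $|y'|\ge2$, some $k\ne1$ has $T_k(1)<u'_k\le T_k(|y'|-1)\le T_k(1)$, which is impossible.
- If $y'$ has the single entrant $j\neq1$, then $u_1\ge u'_1\ge T_1(1)$ and $u_j\le u'_j\le T_j(0)$. Also $u_k\ge T_k(1)$ for the other players. So $u\in C(y',z)$, contrary to $u\in E_z$.

This proves (A). Property (B) holds because the interior of $C(y,z)$ meets the cell in which only player 2 enters.

Suppose $K\ge2$ and $\delta>0$. Take $y=(1,\dots,1)$. Let $u\in E_z$ and $u'\le u$, and suppose $y'\ne y$ is an equilibrium at $u'$. Hold the non-entrants of $y'$ at zero, and let $y''$ be an equilibrium of the remaining game at $u$. Each player held at zero has $u_k\ge u'_k\ge T_k(|y'|)\ge T_k(|y''|)$. So $y''\ne y$ is an equilibrium of the full game at $u$, a contradiction. This proves (A). Property (B) holds because the interior of $C(y,z)$ meets $C(0,z)$.

Finally, suppose $K=1$ or $\delta=0$. Take $y=(1,\dots,1)$. Then $E_z=\operatorname{int}C(y,z)$, which gives (A). Some threshold is larger at one value $z_0$ than at another value, which gives (B). ∎

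**Proof of Corollary 3.1.** Theorem 3.2(ii) gives $R(\theta)>0$ when $\delta\ne0$. If $\delta=0$ and $R(\theta)=0$, then $Y_k=1\{V_k\le\alpha_k\}$ almost surely, so the $Y_k$ are independent.

We show they are not. Evaluate the thresholds at $\theta_0$, and let $q_k=\Pr(U_k\le T_k(K-1))$. Then $\Pr(Y=(1,\dots,1))\le\prod_kq_k$. Player $k$ enters whenever $U_k<T_k(K-1)$. It also enters when $T_k(K-1)<U_k<T_k(0)$ and $U_j>T_j(0)$ for all $j\ne k$. Thus $\Pr(Y_k=1)>q_k$ for each $k$, which rules out independence.

So $R>0$ on $\Theta$, and lower semicontinuity gives $\rho_0>0$. Apply Theorem 3.1 with $\rho<r<\rho_0$. The identified set is nonempty because $\rho^*(\theta_0)=0$. ∎

**Proof of Proposition 3.2.** Use coordinates $x=(-u_1,u_2)$. The monopoly cells are $[-h,\infty)^2$ and $(-\infty,h]^2$, and each is observed with probability $p=\frac12-\ell^2$. They overlap in the square $[-h,h]^2$. The other two cells are the remaining quadrants, each observed with probability $\ell^2$. Define

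$$f(x)=\begin{cases}4h-|x_1-x_2|,&x\in[-h,h]^2,\\ \max\{|x_1-x_2|,\ |x_1+x_2|+2h\},&\text{otherwise.}\end{cases}$$

This function is continuous and 1-Lipschitz. We show it is an optimal potential by transporting $P_{\bar U}$ to $Q$ along paths on which $f$ increases at unit rate.

For outcomes $(0,0)$ and $(1,1)$, redraw the projected coordinates as in the construction of $\tilde V$ above. This produces exactly $Q$ on their cells, where $f=|x_1-x_2|$.

For the monopoly outcomes, leave the unprojected mass in place. It supplies $2pQ$ on the square and $pQ$ on the rest of the two cells. The projected mass has three parts:

- density $p\ell\phi$ on each edge of the square;
- density $p\ell\phi$ on each of the four rays bounding the other two cells;
- an atom of mass $p\ell^2$ at each of $\pm(h,h)$.

The configuration is invariant under $x\mapsto-x$ and under exchange of coordinates. It therefore suffices to describe the following moves and take their images.

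1. The top edge sends mass straight down to complete $Q$ on $\{|x_1|<x_2<h\}$. This uses density at most $\ell^2(1-2\ell)\phi(x_1)$, which is available because $\ell(1-2\ell)\le1/8<p$.
2. The rest of the top edge moves straight up and is spread over $x_2>h$ in proportion to $\phi(x_2)$. This adds at most $pQ$ to the strip $(-h,h)\times(h,\infty)$.
3. The atom at $(h,h)$ is spread as $pQ$ over $[h,\infty)^2$.
4. The ray $\{-h\}\times(h,\infty)$ moves horizontally to the right. It fills the remaining shortfall in the strip and half the remaining shortfall in $[h,\infty)^2$.

In the last move, both source and target have $x_2$-marginal proportional to $\phi$ on $(h,\infty)$. The source has mass $p\ell^2$, and the target has mass

$$2\ell^3(1-2\ell)+\tfrac12\ell^2(1-2\ell)^2+\ell^4=p\ell^2 .$$

So the move is feasible. We have $f=4h+x_1-x_2$ along move 1 and $f=x_1+x_2+2h$ along moves 2 to 4. Hence $f$ is optimal, and every optimal coupling satisfies $f(V)-f(\bar U)=\|V-\bar U\|$ almost surely.

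Now $f(x)-f(h,h)=\|x-(h,h)\|$ only if $x\in[h,\infty)^2$. The atom at $(h,h)$ must therefore go to this quadrant. Its cell is $(-\infty,h]^2$, so it incurs cost $\|x-(h,h)\|$. The part of the quadrant with cost at most $t$ has $Q$-mass at most $\phi(h)^2t^2/2$. The atom thus contributes at least

$$\int_0^{p\ell^2}\frac{\sqrt{2m}}{\phi(h)}\,dm=\frac{(2p\ell^2)^{3/2}}{3\phi(h)} .$$

The atom at $-(h,h)$ contributes the same. ∎

**Proof of Theorem 4.1.** Define

$$A_s(x)=\{i:v_i^s\le x\},\qquad B_s(x)=\{i:\bar u_i^s\le x\},\qquad N(x)=\{i:b_i\le x\}.$$

Let $F_s(x)=|B_s(x)|/n$ and $D_s=F_s-G_n$. Note that $nH_n(w,t)=|B_0(w)\cup N(t)|$. Projection gives

$$B_s(x)=N(x)\cup\big(A_s(x)\cap\{i:a_i\le x\}\big). \tag{S.5}$$

Sorting makes $A_{s+1}(x)$ a set of $nG_n(x)$ indices with the smallest values of $\bar u^s$.

*Step 1: signs persist.* If $D_s(x)\ge0$, then $A_{s+1}(x)\subset B_s(x)$, and (S.5) gives

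$$B_{s+1}(x)=A_{s+1}(x)\cup N(x)\subset B_s(x). \tag{S.6}$$

So $D_{s+1}(x)\ge0$. If $D_s(x)\le0$, then $B_s(x)\subset B_{s+1}(x)\subset A_{s+1}(x)$, so $D_{s+1}(x)\le0$. In either case $B_s(x)$ is monotone in $s$. The $\bar u_i^s$ take values in a finite set, so they are eventually constant.

*Step 2: the lower bound.* Let $w\le t$ satisfy $H_n(w,t)\le G_n(t)$. We claim $B_0(w)\subset B_s(t)$ for all $s$. This is trivial if $w=-\infty$, and it follows from Step 1 if $D_0(w)\le0$.

If $D_0(w)>0$, let $t_0=w$, and let $t_{s+1}$ be the draw of rank $nH_n(w,t_s)$. Then $t_1>t_0$. Since the recursion is monotone, $(t_s)$ is nondecreasing and never exceeds $t$. We show by induction that

$$B_s(t_s)=B_0(w)\cup N(t_s).$$

This holds for $s=0$. If it holds for $s$, then $|B_s(t_s)|=nG_n(t_{s+1})$, so $A_{s+1}(t_{s+1})=B_s(t_s)$. Then (S.5) gives it for $s+1$. This proves the claim.

For $x\ge t$, it follows that $B_s(x)\supset B_0(w)\cup N(x)$. Hence $D_s\ge\Delta_n^+$. Together with the reflected statement, this gives $d_s\ge\int|D_s|\ge J_n$. Ties among the $\bar u_i^s$ have played no role so far.

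*Step 3: the form of $B_s(x)$.* Now assume the draws and finite endpoints are distinct, so each $F_s$ has jumps of size $1/n$. Suppose $D_0(x)\ge0$. We claim that for each $s$ there is $x'\le x$ with

$$D_0(x')\ge0,\qquad F_s(x')=G_n(x),\qquad B_{s+1}(x)=B_s(x')\cup N(x). \tag{S.7}$$

Since $D_s(x)\ge0$, some $x'\le x$ has $F_s(x')=G_n(x)$. Suppose $D_0(x')<0$. Then $G_n(x)-G_n(x')=D_s(x')\le0$, so $G_n$ is constant on $[x',x]$. Hence $D_0$ rises on this interval in steps of $1/n$, and it vanishes at some $x''\in(x',x]$. By Step 1, $D_s(x'')=0$, and we replace $x'$ by $x''$. In either case $A_{s+1}(x)=B_s(x')$, and (S.6) gives (S.7).

Induction on $s$ now shows that whenever $D_0(x)\ge0$,

$$B_s(x)=B_0(w)\cup N(x)\quad\text{for some }w\le x. \tag{S.8}$$

*Step 4: the terminal state.* Take $s$ so large that $B_{s+1}=B_s$, and let $D_0(x)\ge0$. We claim that $w$ in (S.8) can be chosen so that $H_n(w,t)=G_n(t)$ for some $t\in[w,x]$. If $D_s(x)=0$, take $t=x$. Otherwise (S.7) gives $B_s(x)=B_s(x')\cup N(x)$ with $|B_s(x')|<|B_s(x)|$, and the claim follows by induction on $|B_s(x)|$.

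Thus $D_s(x)\le\Delta_n^+(x)$ where $D_0(x)\ge0$. Elsewhere $D_s(x)\le0$. With Step 2, this gives $(D_s)_+=(\Delta_n^+)_+$. Reflection handles the negative part. At the terminal state the matching is sorted, so $d_{s+1}=\int|D_s|=J_n$. This proves (i).

*Step 5: the limit.* Let $\varepsilon_n=\sup|H_n-H|+\sup|G_n-G|$. The empirical law of $(\bar u_i^0,b_i)$ converges weakly in probability. The limit has no marginal atoms at finite points, so $\varepsilon_n\to0$ in probability.

Let $(w,t)$ be feasible for $\Delta^+(x)$. If $\Pr(\bar U\le w,\,b>x)\le\varepsilon_n$, replace the pair by $(-\infty,-\infty)$. Otherwise lower $w$ until this probability has fallen by exactly $\varepsilon_n$, which is possible because $\bar U$ has no atoms. Since $\{b>x\}\subset\{b>t\}$, this lowers $H(w,t)$ by at least $\varepsilon_n$. In both cases the new pair is feasible in the sample, and $H(w,x)$ has fallen by at most $\varepsilon_n$. Hence

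$$\Delta_n^+(x)\ge\Delta^+(x)-2\varepsilon_n. \tag{S.9}$$

Exchanging sample and population gives $\Delta^+\ge\Delta_n^+-2\varepsilon_n-1/n$, since the $\bar u_i^0$ are almost surely distinct. Finally, $(\Delta_n^+)_+\le|F_0-G_n|$, and the right side converges in $L^1(\mathbb R)$ in probability by (F3). The integrals therefore converge. The same holds after reflection. ∎

**Proof of Proposition 4.1.** For any $\alpha$ and $\beta>0$, let $\Psi(x)=\Phi((x-\alpha)/\beta)$ be the distribution function of the threshold. For $w\le t$, direct calculation gives

$$H(w,t)=\tfrac12\{\Psi(w)+\Phi(w)\}+\tfrac12\{1-\Phi(w)\}\{\Psi(t)-\Psi(w)\}. \tag{S.10}$$

Take $\alpha=0$. We always have $\Delta^+(x)\le H(x,x)-\Phi(x)=\{\Psi(x)-\Phi(x)\}/2$. This is nonpositive if $x\le0$ or $\beta=1$. So let $x>0$ and $\beta<1$.

The pair $w=t=0$ is feasible, and $H(0,x)=\Psi(x)/4+3/8$. Negative values of $w$ give no more. For $w>0$, the function $t\mapsto H(w,t)-\Phi(t)$ is positive at $t=w$. Since $\Psi'/\phi$ decreases on $(0,\infty)$, its derivative can change sign only from positive to negative. Once this function is nonpositive, it therefore stays so. Hence

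$$(\Delta^+(x))_+=\big(\Psi(x)/4+3/8-\Phi(x)\big)_+ .$$

Symmetry gives the formula for $J$. The expression in parentheses vanishes at zero and has derivative $\phi(x/\beta)/(4\beta)-\phi(x)$. This derivative is positive at zero if $\beta<1/4$, and nonpositive everywhere if $1/4\le\beta\le1$.

Theorems 3.1 and 4.1, applied with $\psi_i=0$, give $R\le J$. For the reverse inequality, let $V$ be feasible in Definition 3.1. We have

$$\Pr(\bar U\le x<V)+\Pr(V\le x<\bar U)\ge|H(x,x)-\Phi(x)| .$$

Both sides are continuous in $x$, and by (F3) they have the same integral. They are therefore equal. At $x=0$ the right side vanishes, so $\bar U\le0$ implies $V\le0$ almost surely. For $x>0$ it follows that $\Pr(b\le x<V)\ge H(0,x)-\Phi(x)$. Integrating, and adding the reflected bound, gives $R\ge J$.

For $K$ independent copies, $P_{\bar U}$ and $Q$ are products. Their $W_1$ distance is the sum of the marginal distances, so a coupling is optimal exactly when it is optimal in each coordinate. Each coordinate then costs at least $J$, and a product of scalar minimizers attains $KJ$. ∎

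**Proof of Corollary 4.1.** We have $0\le\varphi\le\beta$, and $\rho^*(0,\beta)=0$ for all $\beta\in(0,1]$. So the sharp lower bound is zero.

Let $\beta\le\bar\beta$ and $x_0=\alpha/(1-\beta)$. Then $|x_0|\le4/3$ and $\Psi(x_0)=\Phi(x_0)$, so the pair $w=t=x_0$ is feasible. By reflection, assume $x_0\le0$. For $\eta\ge0$, (S.10) gives

$$\Delta^+(x_0+\eta)\ge\tfrac14\{\Phi(x_0+\eta/\bar\beta)-\Phi(x_0)\}-\{\Phi(x_0+\eta)-\Phi(x_0)\}.$$

The right side vanishes at $\eta=0$ and has a positive derivative there. The integral of its positive part over $\eta\in[0,1]$ is therefore a positive continuous function of $x_0\in[-4/3,0]$. Let $\bar\rho>0$ be its minimum.

The events defining $H_n$ are unions of a bounded number of rectangles in $(Y,Z,v^0)$. Hence $\varepsilon_n\to0$ in probability uniformly over $\Theta$, and likewise after reflection. Since $\varphi$ is 1-Lipschitz in $u$, Lemma 2.1, Theorem 4.1(i) and (S.9) give $d_S\ge\bar\rho-o_P(1)$, uniformly over $\alpha$, $\beta\le\bar\beta$ and $\mu>1$. If $\rho<\bar\rho$, all such $\theta$ are discarded with probability tending to one.

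For $\beta>\bar\beta$, we have $\varphi\ge\beta Y_i$ on $C_i$. Thus $\sup_\mu\hat L(\theta,\mu)\ge\hat L(\theta,0)\ge\bar\beta\,n^{-1}\sum_iY_i$, which converges in probability to $\bar\beta/2$. ∎

### S.2.2 A Supporting Result

**Lemma S.2.1.** *Suppose Assumption 2.1 holds and $\theta_m\to\theta$. Let $(Y_m,Z_m,V_m^0,V_m)$ be random vectors, and put $\bar U_m=\Pi_{C(Y_m,Z_m,\theta_m)}V_m^0$. Assume that:*

*(i) $(Y_m,Z_m,V_m^0)$ converges in law to $P\otimes Q$, and $\mathbb E\|Z_m\|\to\mathbb E\|Z\|$;*

*(ii) the laws of $V_m^0$ and $V_m$ converge to $Q$ in $W_1$;*

*(iii) $\mathbb E\|V_m-\bar U_m\|-W_1(P_{\bar U_m},P_{V_m})\to0$.*

*Then a subsequence converges in law to a vector that is feasible in Definition 3.1 at $\theta$. Along this subsequence, $\mathbb E\operatorname{dist}(V_m,C(Y_m,Z_m,\theta_m))$ converges to the objective value of the limit. In particular, $R$ is attained and is lower semicontinuous.*

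**Proof.** The joint laws are tight, so a subsequence converges. The norms of $Z_m$, $V_m^0$ and $V_m$ are uniformly integrable. The projection and the distance are continuous in $(y,z,v,\theta)$, and they grow at most linearly in $(z,v)$ for bounded $\theta$. Hence both expectations converge, and $P_{\bar U_m}\to P_{\bar U}$ in $W_1$ by (F3). Condition (iii) then shows that the limit is feasible.

The feasible set in Definition 3.1 is nonempty, since an optimal coupling of $P_{\bar U}$ and $Q$ can be glued to $(Y,Z,V^0)$. Applying the first part to a minimizing sequence at $\theta$ gives attainment. Applying it to minimizers at $\theta_m$ gives lower semicontinuity. ∎
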